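# The Fairness-Accuracy Frontier: A Short Proof via Single-Peaked Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Lu, and Mu (2022) show that the fairness-accuracy Pareto frontier is a boundary arc of the set of feasible group errors, with endpoints that depend on whether the algorithm's inputs are group-balanced or group-skewed. Why these endpoints? This paper gives a short, self-contained proof that treats both cases at once. Pareto dominance is unanimity among three designers, and each has single-peaked preferences over the signed gap between group errors. The frontier therefore runs from the leftmost peak to the rightmost. Group-balance determines only which peak lies in the middle.

## 1 Introduction

A hospital choosing a diagnostic algorithm may find that the only way to narrow the difference between two groups' error rates is to raise both. Liang, Lu, and Mu (2022), henceforth LLM, trace this dilemma to the algorithm's inputs. Their main theorem describes the error pairs that are undominated in accuracy and fairness. If the inputs are *group-balanced*, these pairs form the lower boundary of the feasible set between the two groups' optimal points. If the inputs are *group-skewed*, they form the lower boundary between the favored group's optimal point and the fairest point.

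LLM's proof works around the boundary piece by piece. It first sets aside two degenerate configurations. It then shows that the upper boundary is dominated, with cases according to where a 45-degree line meets an extended chord. It shows that the lower boundary is undominated by taking supporting lines and excluding sign patterns of their normals. Finally, it adapts these steps to skewed inputs and adds an argument for the arc that ends at the fairest point.

This paper replaces those steps with one lemma, applied twice. Consider three designers, who minimize group $r$'s error, group $b$'s error, and the absolute difference between the errors. For each value of the *signed* difference, keep only the most accurate feasible point. The lemma says that each designer gains when the signed difference moves toward her ideal value, or peak. From outside the interval spanned by the three peaks, a move to that interval benefits everyone. From inside it, every move hurts someone. So the interval describes the frontier.

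This argument uses no supporting lines and does not distinguish balanced, skewed, or degenerate feasible sets. To recover LLM's statement, it remains only to sort three numbers and to check that the resulting arc is the one they call the lower boundary.

### 1.1 Related Literature

The model and theorem are due to LLM, as is the device of lowering both errors by the same amount. Their paper was later revised and published as Liang, Lu, Mu, and Okumura (2026). The May 2024 revision has a reorganized proof, which introduces two further auxiliary points and again argues by configuration.[1] The present proof relates to three other strands of work.

First, several papers study the frontier through supporting hyperplanes. Liu and Molinari (2024) and Liu, Molinari, and Velez (2026) give a separation criterion for membership in the frontier that also avoids cases. It does not itself locate the endpoints, and it is proved under a margin condition that excludes LLM's polygonal feasible sets. Fallah, Jordan, and Ulichney (2025) trace the group-balanced frontier of a linear regression model by minimizing weighted errors.

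Second, it is common to optimize accuracy at each level of fairness. For example, Menon and Williamson (2018) obtain a convex tradeoff curve in this way. I fix the signed gap exactly, so that the two groups agree on which point is best.

Finally, single-peaked preferences come from social choice theory (Black, 1948; Moulin, 1980), where it is a standard fact that the efficient alternatives lie between the extreme peaks. The proof of Proposition 1 is the usual argument for that fact. The contribution here is the reduction of LLM's theorem to it.

[1] I have seen that proof only in excerpts and have not seen the journal text, so the step-by-step comparison above is with the 2022 proof.

## 2 Framework

### 2.1 Setup and Notation

The covariate $X$, type $Y$, and group $G$ are random variables with values in finite sets $\mathcal X$, $\mathcal Y$, and $\{r,b\}$. Both groups have positive probability. An *algorithm* $f:\mathcal X\to[0,1]$ gives the probability of taking action $1$ rather than action $0$. For an arbitrary loss function $\ell:\{0,1\}\times\mathcal Y\to\mathbb R$, group $g$'s *error* is

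$$e_g(f)=\mathbb E\big[f(X)\,\ell(1,Y)+(1-f(X))\,\ell(0,Y)\mid G=g\big].$$

The *feasible set* $\mathcal E(X)$ consists of all pairs $(e_r(f),e_b(f))$. The *gap* of a pair $e=(e_r,e_b)$ is

$$d(e)=e_r-e_b.$$

**Definition 1.** The pair $e$ *dominates* $e'$ if $e_r\le e'_r$, $e_b\le e'_b$, and $|d(e)|\le|d(e')|$, and not all three are equalities. The *Pareto frontier* $\mathcal P(X)$ is the set of feasible pairs that no feasible pair dominates.

### 2.2 Three Fairness-Accuracy Preferences

Assign each criterion in Definition 1 to its own designer:

$$c_R(e)=e_r,\qquad c_B(e)=e_b,\qquad c_F(e)=|d(e)|.$$

**Definition 2.** Designer $K\in\{R,B,F\}$ minimizes $c_K$ and breaks ties by total error. That is, she *strictly prefers* $e$ to $e'$, written $e\succ_K e'$, if

$$v_K(e)\equiv\big(c_K(e),\ e_r+e_b\big)$$

is lexicographically smaller than $v_K(e')$.

Each designer has a unique optimal feasible point $K_X$. The points $R_X$ and $B_X$ are LLM's group optimal points, and $F_X$ is their fairness optimal point (Lemma A.1). Call $t_K=d(K_X)$ the *peak* of designer $K$. In this notation, LLM classify inputs as follows.

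**Definition 3.** The covariate $X$ is

- *$r$-skewed* if $t_R<0$ and $t_B\le0$,
- *$b$-skewed* if $t_B>0$ and $t_R\ge0$,
- *group-balanced* in all other cases.

## 3 The Fairness-Accuracy Pareto Frontier

Section 3.1 recasts the problem as a choice on a line by the three designers. Section 3.2 derives the frontier.

### 3.1 Key Property: Single-Peakedness

The tie-breaking rule in Definition 2 turns dominance into unanimity.

**Lemma 1.** *The pair $e$ dominates $e'$ if and only if $e\succ_K e'$ for all three designers $K$.*

The feasible points with a given gap $t$ form a segment parallel to the 45-degree line. Let $L(t)$ be its lower end, which dominates the rest of the segment. The next lemma says that each designer's preferences over gaps are single-peaked. Throughout, "between" includes the endpoints.

**Lemma 2 (Single-Peakedness).** *Let $e$ be feasible and let $t$ lie between $d(e)$ and $t_K$. Then $L(t)=e$ or $L(t)\succ_K e$.*

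The idea is to mix $e$ with the designer's optimal point until the gap equals $t$, and then slide down to $L(t)$. She welcomes both moves.

### 3.2 Characterization of the Frontier

Let $J$ be the smallest interval containing the peaks $t_R$, $t_B$, and $t_F$.

**Proposition 1.** *$\mathcal P(X)=\{L(t):t\in J\}$.*

LLM's theorem follows once the peaks are sorted:

| Inputs | Order of peaks | Endpoints of the frontier |
|---|---|---|
| group-balanced | $t_R\le t_F\le t_B$ | $R_X$ and $B_X$ |
| $r$-skewed | $t_R\le t_B\le t_F$ | $R_X$ and $F_X$ |
| $b$-skewed | $t_F\le t_R\le t_B$ | $F_X$ and $B_X$ |

As in LLM, the *lower boundary* between two boundary points is the boundary arc that joins them and runs weakly below their chord.[2] Here $e_b$ is on the vertical axis, except that for $b$-skewed inputs the groups exchange roles and $e_r$ is vertical.[3]

**Theorem 1 (Liang, Lu, and Mu).** *The frontier $\mathcal P(X)$ equals the lower boundary of $\mathcal E(X)$ with endpoints*

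*(a) $R_X$ and $B_X$, when $X$ is group-balanced;*

*(b) $R_X$ and $F_X$, when $X$ is $r$-skewed, and $B_X$ and $F_X$, when $X$ is $b$-skewed.*

[2] Degenerate cases are read as in LLM's proof. If the two points coincide, the arc is that point. If the feasible set is a segment, the arc is the chord. If one boundary arc is the chord and the other passes below it, the latter is meant.

[3] LLM prove the $r$-skewed case and leave the other to symmetry, so this exchange is implicit there. It is needed. The parallelogram with vertices $(2,0),(2,1),(3,3),(3,2)$ is $b$-skewed, and its frontier runs from $(2,0)$ through $(2,1)$ to $(3,3)$. This lies above the chord if $e_b$ is drawn vertically. Proposition 1 requires no such convention.

## 4 Extensions

**Other feasible sets.** The proofs use the model only to show that $\mathcal E(X)$ is nonempty, compact, and convex. They therefore cover the variants in which LLM apply their theorem: group-dependent losses, any finite action set, capacity constraints, and the intersection of $\mathcal E(X)$ with a closed halfspace that arises in input design.

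**Infinite covariates and types.** Suppose $\mathcal X$ and $\mathcal Y$ are arbitrary measurable spaces and each $\ell(a,Y)$ is integrable. By the Banach–Alaoglu theorem, the measurable algorithms form a weak\*-compact convex subset of $L^\infty$ of the law of $X$. Each $e_g$ is affine and weak\*-continuous. So $\mathcal E(X)$ is again compact and convex, and Theorem 1 holds.

## A Proofs for Results in Main Text

### A.1 The Feasible Set and the Optimal Points

**Lemma A.1.** *The set $\mathcal E(X)$ is nonempty, compact, and convex. Each designer $K$ has a unique optimal point $K_X$, which agrees with LLM's definition.*

*Proof.* The set $\mathcal E(X)$ is an affine image of the cube $[0,1]^{\mathcal X}$, which gives the first claim. In particular, the feasible gaps form a compact interval, and $L$ is well defined on it.

The feasible minimizers of $c_K$ form a nonempty compact subset of a line. For $R$ this line is vertical, and for $B$ it is horizontal. For $F$ it is parallel to the 45-degree line, because the interval of feasible gaps has a unique point nearest zero. Minimizing total error along these lines selects a unique point. It amounts to minimizing $e_b$, $e_r$, and either error, respectively, and these are LLM's tie-breaking rules. □

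### A.2 Proof of Lemma 1

If $e$ dominates $e'$, then every $c_K$ is weakly smaller at $e$ and total error is strictly smaller, so $e\succ_K e'$ for every $K$. Conversely, if $e\succ_K e'$ for every $K$, then the three inequalities in Definition 1 hold. One of them is strict because $e\ne e'$. □

### A.3 Proof of Lemma 2

Since $d$ is linear, some mixture $m=(1-\lambda)e+\lambda K_X$ with $\lambda\in[0,1]$ has gap $t$. It is feasible by convexity.

If $m\ne e$, then $\lambda>0$ and $e\ne K_X$, so $K_X\succ_K e$. Both coordinates of $v_K$ are convex, so coordinatewise

$$v_K(m)-v_K(e)\le\lambda\big(v_K(K_X)-v_K(e)\big).$$

The right side is lexicographically negative, and hence $m\succ_K e$.

If $L(t)\ne m$, then $L(t)$ dominates $m$, so $L(t)\succ_K m$ by Lemma 1. Thus each of the steps from $e$ to $m$ to $L(t)$ either stays put or is a strict improvement for $K$. □

### A.4 Proof of Proposition 1

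Let $e\in\mathcal P(X)$, and let $t$ be the point of $J$ nearest to $d(e)$. Then $t$ lies between $d(e)$ and *every* peak. If $e\ne L(t)$, Lemma 2 gives $L(t)\succ_K e$ for all $K$, so $L(t)$ dominates $e$ by Lemma 1. Hence $e=L(t)$.

Conversely, let $t\in J$ and let $e\ne L(t)$ be feasible. Then $t$ lies between $d(e)$ and *some* endpoint of $J$, which is a peak $t_K$. Lemma 2 gives $L(t)\succ_K e$, so $e$ does not dominate $L(t)$ by Lemma 1. Hence $L(t)\in\mathcal P(X)$. □

### A.5 Proof of Theorem 1

*Sorting the peaks.* The point $R_X$ has weakly smaller $e_r$ and weakly larger $e_b$ than $B_X$, so $t_R\le t_B$. Recall that $t_F$ is the feasible gap nearest zero.

If $X$ is group-balanced, then $t_R\le0\le t_B$, since $t_B<0$ would imply $r$-skew and $t_R>0$ would imply $b$-skew. So $t_F=0$ and $J=[t_R,t_B]$. If $X$ is $r$-skewed, then $t_B\le0$ and $|t_F|\le|t_B|$ give $t_B\le t_F$, so $J=[t_R,t_F]$. The $b$-skewed case is the $r$-skewed case with the groups exchanged.

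*Identifying the arc.* We now have $J=[t_R,d(Q)]$, where $Q$ is $B_X$ or $F_X$. Also $L(t_K)=K_X$ for every $K$, by Lemma 2 with $e=K_X$. So $L(J)$ runs from $R_X$ to $Q$. If $J$ is a single point, we are done.

Otherwise, $L(J)$ is a boundary arc, because in the rotated coordinates $(d(e),\,e_r+e_b)$ the map $L$ traces the bottom of a compact convex set.[4] This arc is obtained by sliding each point of the chord $R_XQ$ as far as feasible in the direction $(-1,-1)$.

That direction points below the chord. To see this, write $Q-R_X=(u,w)$. Then $w<u$ because $d(Q)>t_R$. Also $u>0$, since otherwise $w<u\le0$ would give $Q\succ_R R_X$. So the chord has slope $w/u<1$, as required.

Hence $L(J)$ runs weakly below the chord. It equals the chord only if no feasible point lies below the chord's line, since by convexity such a point would leave the chord's midpoint room to slide. So $L(J)$ is the lower boundary between $R_X$ and $Q$, and by Proposition 1 it equals $\mathcal P(X)$. □

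[4] For a polygon, as in the finite model, the bottom is a chain of edges. For a general compact convex set it is the graph of a lower semicontinuous convex function on a compact interval, and every such real-valued function is continuous (Rockafellar, 1970, Theorem 10.2).
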